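# A Sharp Approximation Threshold for Min-Power Routing of Many Unit Demands Between Two Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A link with speed scaling and a startup cost draws power $\sigma+\mu x^\alpha$ at load $x>0$, where $\alpha>1$. Andrews, Fernández Anta, Zhang, and Zhao route unit demands within a factor $O(1+r^{1/\alpha})$ of the minimum power, where $r$ bounds $\sigma/\mu$ on every link. We determine how far the dependence on $r$ can be improved when all $K$ unit demands join the same two nodes and links may have different curves. For fixed $\alpha$ and $r$, we give an explicit number $\Gamma$ and prove that no constant ratio below $\Gamma$ is attainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even in undirected networks with two types of links. A simple algorithm attains $(1+O(1/K))\Gamma$, so the bound is exact in the limit of many demands. As $r$ grows, $\Gamma\sim c_\alpha r^{(\alpha-1)/\alpha^2}$, which is $r^{1/4}/\sqrt2$ for quadratic curves. The same exponent is optimal for unit demands with one source and arbitrary destinations in undirected networks.**

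***Index Terms*—Hardness of approximation, power saving, routing, speed scaling, startup cost.**

## I. Introduction

A network can save power by slowing its links down or by switching them off. The first method favors spreading traffic, and the second favors concentrating it. Andrews *et al.* [1] capture both with a speed–power curve that equals $0$ at load zero and $\sigma_e+\mu_ex^\alpha$ at load $x>0$. Their algorithm replaces each curve by a convex function below it, solves the convex problem, and rounds. For unit demands it loses a factor $O(1+r^{1/\alpha})$, where $r=\max_e\sigma_e/\mu_e$.

We ask how much of this loss is necessary for the simplest traffic matrix, in which all demands have the same source and destination. Neither part of the curve is difficult on its own here. Without startup costs the problem is a convex min-cost flow, and for $\alpha=1$ it is a shortest path problem.

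An example shows what is lost by convexifying one link at a time. Join the source to the destination by many disjoint paths of two links each, the first with a large startup cost and the second with none. The first link is efficient at a high load and the second at load one. The relaxation charges each link its best cost per unit, although the two must carry the same load. Let $\Gamma$ be the worst gap of this kind.

This example is easy to repair, since two links in series can be merged before convexifying. Our main result is that the same gap can be hidden in a network so that no efficient algorithm removes it, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also show that, for many unit demands between one pair of nodes, nothing more needs to be lost.

### A. Previous Work

Without startup costs, Bampis *et al.* [5] and Makarychev and Sviridenko [18] improved the ratios of [1] to the $\alpha$th moment of a Poisson variable. Paccagnan and Gairing [22] proved that such ratios are optimal for general congestion games with convex costs.

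With startup costs and a common value of $\sigma_e/\mu_e$, undirected networks admit polylogarithmic ratios [2], [4], and a constant ratio for one source [6]. When the values differ, the best bound in terms of $r$ that we know of is still $O(1+r^{1/\alpha})$. Emek *et al.* [13] extended it to nonuniform demands. Nagarajan and Wang [20] achieved it online and showed that it is tight for deterministic online algorithms in directed networks. The $\log^{1/4}N$ hardness stated in [1], which builds on [3], uses many pairs and is expressed in the network size $N$. We know of no earlier offline hardness bound that matches an algorithm as a function of $r$.

The closest single-pair results concern other objectives. Fixed-cost flow is Label Cover hard in directed [14] and undirected [7] networks, but the undirected reduction relies on hard capacities. Chan *et al.* [8] minimize effective resistance under a budget, a problem akin to our case $\alpha=2$. They prove a hardness factor of $2-\varepsilon$ under the Small-Set Expansion Hypothesis.

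Our proofs borrow several ideas. The reduction starts from the 2-to-2 Games Theorem [10], [16]. It uses the alphabet reduction of Khot *et al.* [15], which we carry out over the symmetric group. It then sparsifies the game at random, in the manner of [9], [17]. Labels are represented by costly links and constraints by low-capacity links, as in [14]. The new ingredient is a hard game in which every choice of boundedly many labels per variable spans hardly more edges than a forest. This property gives the exact constant. On the algorithmic side, routing in bundles appears in [2], [6], [8], and aggregation by matching with a random survivor is due to Meyerson *et al.* [19].

## II. Model and Results

The input is an undirected network with $K$ unit demands. Link $e$ has the curve

$$f_e(0)=0,\qquad f_e(x)=\sigma_e+\mu_ex^\alpha\quad(x>0),$$

where $\mu_e>0$ and $0\le\sigma_e\le r\mu_e$. A routing gives each demand one path. It costs $\sum_ef_e(x_e)$, where $x_e$ counts the paths through $e$. We write $\mathrm{Opt}$ for the minimum cost. An instance is *single-source* if all demands start at one node $s$, and *single-pair* if they also all end at one node $t$.

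The parameters $\alpha>1$ and $r>0$ are rational, and $\alpha$ is fixed. We treat arithmetic on the values $x^\alpha$ as exact. Finite precision changes our ratios by an exponentially small amount.

The two extreme curves are $f$, with $f(0)=0$ and $f(x)=r+x^\alpha$ for $x>0$, and $g(x)=x^\alpha$. Let $\psi(x)=f(x)/x$. Let $k$ be the least positive integer that minimizes $\psi$ over the positive integers, and let $\beta=\psi(k)$. Define

$$B(\lambda)=\min_{x\in\{1,2,\dots\}}\frac{f(x)+\lambda g(x)}{x},\qquad \Gamma=\sup_{\lambda\ge0}\frac{B(\lambda)}{\beta+\lambda}. \tag{1}$$

Here $B(\lambda)$ is the best cost per unit of links $f$ and $\lambda g$ in series, and $\beta+\lambda$ is the sum of their separate best costs. The following lemma evaluates $\Gamma$.

*Lemma 1:* Let $b=\lfloor(r/(\beta-1))^{1/\alpha}\rfloor$. There is a random variable $c\in\{b,b+1\}$ with

$$E[c^{\alpha-1}]=\Gamma,\qquad E[\psi(c)]=\Gamma\beta. \tag{2}$$

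If $r\le2^\alpha-2$, then $k=b=\Gamma=1$. Otherwise $\Gamma>1$, $b<k$, and $\psi(2b)\le\psi(b)$.

*Proof:* For $a>0$, the function $r/x+ax^{\alpha-1}$ strictly decreases and then strictly increases on $x>0$. Hence $k=1$ exactly when $\psi(1)\le\psi(2)$, that is, when $r\le2^\alpha-2$.

Since $1<\beta\le r+1$, we have $b\ge1$. The function

$$\phi(x)=\psi(x)-\beta x^{\alpha-1}=\frac{r-(\beta-1)x^\alpha}{x}$$

satisfies $\phi(b)\ge0>\phi(b+1)$. Choose $c\in\{b,b+1\}$ with $E[\phi(c)]=0$, and put $\gamma=E[c^{\alpha-1}]$. Then $B(\lambda)\le E[\psi(c)+\lambda c^{\alpha-1}]=\gamma(\beta+\lambda)$, so $\Gamma\le\gamma$. Taking $\lambda=0$ shows $\Gamma\ge1$. If $k=1$, then $\beta=r+1$ and $c=b=1$, and we are done.

Let $k\ge2$. From $\beta-1\ge r/k$ we get $b^\alpha\le k$, so $b<k$ and $\psi(b)>\psi(b+1)$. There is therefore a $\lambda>0$ for which $\psi(x)+\lambda x^{\alpha-1}$ takes equal values at $b$ and $b+1$. Both are then integer minimizers, so $B(\lambda)=\gamma(\beta+\lambda)$ and $\Gamma=\gamma$. Since $\phi(1)>0$, the variable $c$ is not identically $1$, and $\Gamma>1$.

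Finally, if $2b\le k$, then $\psi(2b)\le\psi(b)$ by monotonicity. If $2b>k$, then $b\ge2$ and

$$\psi(2b)\le r/k+(2k)^{\alpha-1}\le2^{\alpha-1}\beta\le b^{\alpha-1}\beta\le\psi(b).$$

The last step is $\phi(b)\ge0$. ■

As $r\to\infty$, we have $\beta\sim\alpha(r/(\alpha-1))^{1-1/\alpha}$. Since $b^{\alpha-1}\le\Gamma\le(b+1)^{\alpha-1}$, it follows that

$$\Gamma\sim c_\alpha r^{(\alpha-1)/\alpha^2},\qquad c_\alpha=\left(\frac{(\alpha-1)^{1-1/\alpha}}{\alpha}\right)^{1-1/\alpha}. \tag{3}$$

Our results, all for unit demands, are as follows.

- In Section III, we give a single-pair algorithm with ratio $(1+b/K)^{2^\alpha}\Gamma$. The ratio is $\Gamma$ when $b(b+1)$ divides $K$.
- In Section IV, we show that no constant ratio below $\Gamma$ is possible for a single pair unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when $K$ is large and divisible by $b(b+1)$.
- In Section V, we give a single-source algorithm with expected ratio $O(Q^{1-1/\alpha})$, where $Q=\min\{K,(1+r)^{1/\alpha}\}$. Its exponent of $r$ matches (3).

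For comparison, take $K$ disjoint paths, each consisting of a link $f$ and a link $\lambda g$, with $k$ dividing $K$. The convexification algorithm of [1] puts one demand on each path. As $\lambda\to0$, its ratio tends to $f(1)/\beta=\Theta(1+r^{1/\alpha})$. Table I lists both quantities for the startup values used in the experiments of [1].

**TABLE I.** Single-pair ratios for $\alpha=2$

| $r$ | 4 | 16 | 64 | 256 | 1024 |
|---|---|---|---|---|---|
| $f(1)/\beta$ | 1.25 | 2.13 | 4.06 | 8.03 | 16.02 |
| $\Gamma$ | 1.20 | 1.60 | 2.08 | 2.90 | 4.04 |

## III. Approximation for a Single Pair

We solve a convex relaxation, as in [1], but round it to bundles of $b$ or $b+1$ demands.

Let $h_e$ be the largest convex function on the nonnegative integers that is at most $f_e$. It is nondecreasing. For the curve $f$, this function is $h(x)=\beta x$ for $x\le k$ and $h(x)=f(x)$ for $x\ge k$. For a positive integer $c$, let $f_e^{(c)}$ interpolate $f_e$ linearly between consecutive multiples of $c$.

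*Lemma 2:* For the random variable $c$ of Lemma 1, every link $e$, and every integer $x\ge0$, we have $E[f_e^{(c)}(x)]\le\Gamma h_e(x)$.

*Proof:* We can write $f_e=(\sigma_e/r)f+(\mu_e-\sigma_e/r)g$, with nonnegative coefficients. The same combination of $h$ and $g$ is convex and at most $f_e$, so it is at most $h_e$. It therefore suffices to treat $g$ and $f$.

Fix $c$ and an integer $x\ge1$. Round $x$ randomly to an adjacent multiple $X$ of $c$, with $E[X]=x$. Since $X\le cx$, we have $g^{(c)}(x)=E[X^\alpha]\le c^{\alpha-1}x^\alpha$. Averaging over $c$ and using (2) proves the claim for $g$.

For $f$, put $\Phi(x)=E[f^{(c)}(x)]$. There are three cases.

Case 1) $x\ge k$. The bound for $g$ gives $\Phi(x)\le r+\Gamma x^\alpha\le\Gamma h(x)$.

Case 2) $x\le b$. Here $\Phi(x)=xE[\psi(c)]=\Gamma\beta x=\Gamma h(x)$.

Case 3) $b<x<k$. Since $\psi(2b)\le\psi(b)$ and $b+1\le2b$, we have $f^{(b)}(b+1)\le(b+1)\psi(b)$. Also $f^{(b+1)}(b+1)=(b+1)\psi(b+1)$. Thus $\Phi(b+1)\le\Gamma\beta(b+1)$. Case 1 gives $\Phi(k)\le\Gamma\beta k$. The function $\Phi$ is convex on $[b+1,\infty)$, so $\Phi(x)\le\Gamma\beta x$ between these two points. ■

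*Theorem 3:* Single-pair instances with $K$ unit demands and $\sigma_e/\mu_e\le r$ have a deterministic polynomial-time $(1+b/K)^{2^\alpha}\Gamma$-approximation. The ratio is $\Gamma$ if $b(b+1)$ divides $K$.

*Proof:* Compute an integral $s$–$t$ flow $x^*$ of value $K$ that minimizes $\sum_eh_e(x_e)$. This is a convex min-cost flow problem, and its value is at most $\mathrm{Opt}$. Orient the links along $x^*$.

For each $c\in\{b,b+1\}$, put $m=\lceil K/c\rceil$ and $y=(m/K)x^*$. Consider the flows $\hat y$ of value $m$ with $\lfloor y_e\rfloor\le\hat y_e\le\lceil y_e\rceil$. They form an integral polytope that contains $y$, and $\sum_ef_e^{(c)}(c\hat y_e)$ is affine on it. We can therefore compute an integral $\hat y$ with

$$\sum_ef_e(c\hat y_e)\le\sum_ef_e^{(c)}(\theta x_e^*),\qquad \theta=\frac{cm}{K}\in[1,1+b/K].$$

Extract $m$ paths from $\hat y$ and assign at most $c$ demands to each. Return the cheaper of the two routings. If $b(b+1)$ divides $K$, then $\theta=1$ for both values of $c$, and Lemma 2 gives the ratio $\Gamma$.

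In general it suffices to show $f_e^{(c)}(\theta x)\le\theta^{2^\alpha}f_e^{(c)}(x)$. With $I=g^{(1)}$,

$$f_e^{(c)}(x)=\sigma_e\min\{1,x/c\}+\mu_ec^\alpha I(x/c).$$

The first term grows by a factor of at most $\theta$. For $u\in(j,j+1)$ with $j\ge1$, we have $I(u)/u\ge j^{\alpha-1}$, and so

$$uI'(u)/I(u)\le j\big((1+1/j)^\alpha-1\big)\le2^\alpha-1.$$

For $u\in(0,1)$ the left side is $1$. Integrating gives $I(\theta u)\le\theta^{2^\alpha}I(u)$. ■

## IV. Hardness for a Single Pair

We build a layered network in which links of type $f$ alternate with links of type $\lambda g$. To pay only $\beta+\lambda$ per demand and layer, a routing must gather $k$ demands on each link of the first type and separate them immediately afterward. The union of its paths must then branch in every layer. For a satisfiable input formula, such a routing will exist. For an unsatisfiable one, any cheap routing will branch so rarely that it pays almost the series price $B(\lambda)$.

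We use two published results. A *bipartite unique game* with alphabet $[R]$ is a collection of constraints $(u,v,\tau)$, where $u$ is a left vertex, $v$ is a right vertex, and $\tau$ is a permutation of $[R]$. A labeling satisfies a constraint if $\tau$ maps the label of $v$ to that of $u$. The *value* is the largest fraction of constraints that one labeling satisfies. The 2-to-2 Games Theorem has the following standard consequence.

*Theorem 4 ([10], [16]):* For every $\zeta>0$ there is an $R$ such that it is NP-hard to distinguish bipartite unique games over $[R]$ of value at least $1/3$ from those of value at most $\zeta$.

Replace each right vertex by as many clones as its degree, and direct each of its constraints to a uniformly random clone. This preserves the value. We may thus view the game as a distribution on constraints whose right vertex is uniform.

For a finite set $\Sigma$, strings $x,y\in\Sigma^R$ are *$\rho$-correlated* if $x$ is uniform and, independently for each $i$, the symbol $y_i$ copies $x_i$ with probability $\rho$ and is otherwise uniform. For $F:\Sigma^R\to[0,1]$, let $I_i^{\le d}(F)$ be the degree-$d$ influence of coordinate $i$ [11, Definition 2.5]. It lies in $[0,1]$, is convex in $F$, and satisfies $\sum_iI_i^{\le d}(F)\le d$. The next statement combines [11, Theorem 3.1] with two-function Gaussian hypercontractivity [21].

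*Theorem 5 ([11], [21]):* For every $\Sigma$, $\rho\in(0,1)$, and $\gamma>0$, there are $\iota>0$ and $d$ such that the following holds for all $R$. If $F,F':\Sigma^R\to[0,1]$ and $I_i^{\le d}(F)<\iota$ for all $i$, then $\rho$-correlated strings satisfy

$$E[F(x)F'(y)]\le\big(E[F]\,E[F']\big)^{1/(1+\rho)}+\gamma.$$

### A. A Game in Which Short Lists Rarely Agree

A *symmetric game* consists of a finite set $\Omega$ of *types* and an explicit distribution on triples $(a,a',\pi)$, where $a,a'\in\Omega$ and $\pi$ is a permutation of $[M]$. We require that $a$ be uniform and that $(a',a,\pi^{-1})$ have the same distribution as $(a,a',\pi)$. A labeling $\chi:\Omega\to[M]$ satisfies the triple if $\pi(\chi(a))=\chi(a')$.

*Lemma 6:* For every $\varepsilon>0$ there is a rational $\eta>0$ such that, for every $L$ and all sufficiently large $M$, it is NP-hard to distinguish the following cases for a symmetric game. Here $z=M^{1/(1+\varepsilon)}$.

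- *Yes:* Some labeling satisfies a random triple with probability at least $\eta$.
- *No:* For all families $(S_a)_{a\in\Omega}$ and $(S'_a)_{a\in\Omega}$ of subsets of $[M]$ of size at most $L$,
$$E\big[z^{|\pi(S_a)\cap S'_{a'}|}\big]\le2.$$

*Proof:* Choose a rational $\rho\in(0,1)$ with $(1-\rho)/(1+\rho)>1/(1+\varepsilon)$, and set $\eta=\rho/9$. Let $\Sigma$ be the group of all permutations of $[M]$. Take $\iota$ and $d$ from Theorem 5 for $\gamma=1/(4LM^{2L})$. Start from a game of Theorem 4 with $\zeta=\gamma\iota^2/(4d)$.

The types are the pairs $(v,x)$, where $v$ is a right vertex and $x\in\Sigma^R$. Write $x^\tau=(x_{\tau(1)},\dots,x_{\tau(R)})$, and let $\Sigma$ act on strings by left multiplication in every coordinate. Sample a triple as follows.

1. Draw a left vertex $u$ from its marginal distribution, and draw two independent constraints $(u,v,\tau)$ and $(u,v',\tau')$ at $u$.
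2. Draw $\rho$-correlated $x,y\in\Sigma^R$ and independent uniform $\pi_1,\pi_2\in\Sigma$.
3. Output $a=(v,\pi_1x^\tau)$, $a'=(v',\pi_2y^{\tau'})$, and $\pi=\pi_2\pi_1^{-1}$.

This is a symmetric game of polynomial size.

Suppose a labeling $i(\cdot)$ of the unique game has value at least $1/3$. Set $\chi(v,x)=x_{i(v)}(1)$. By Cauchy–Schwarz, both constraints of step 1 are satisfied with probability at least $1/9$. Given this, $x_{i(u)}=y_{i(u)}$ with probability at least $\rho$, and then $\chi$ satisfies the triple.

Now suppose the value is at most $\zeta$, and fix the two families. Put

$$X=|\pi(S_a)\cap S'_{a'}|=|\pi_1^{-1}(S_a)\cap\pi_2^{-1}(S'_{a'})|.$$

Fix $J\subseteq[M]$ of size $j$, where $1\le j\le L$, and define

$$F_v(x)=\Pr_{\pi_1}\big[\pi_1(J)\subseteq S_{(v,\pi_1x)}\big],\qquad F_u(x)=E_{(v,\tau)\mid u}\big[F_v(x^\tau)\big].$$

Define $F'_v$ and $F'_u$ in the same way from $S'$. The probability that $J$ lies in $\pi_1^{-1}(S_a)\cap\pi_2^{-1}(S'_{a'})$ is $E[F_u(x)F'_u(y)]$. For uniform $x$, the string $\pi_1x$ is independent of $\pi_1$. Hence each of these functions has mean at most $\binom Lj/\binom Mj$.

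Call $u$ *bad* if $I_i^{\le d}(F_u)\ge\iota$ for some $i$, and label it with such an $i$. Label each $v$ with a random coordinate whose influence on $F_v$ is at least $\iota/2$, if there is one. There are at most $2d/\iota$ such coordinates. By convexity, for at least an $\iota/2$ fraction of the constraints at a bad $u$, the coordinate $\tau^{-1}(i)$ is among them. The value is thus at least $\Pr[u\text{ bad}]\,\iota^2/(4d)$, so $\Pr[u\text{ bad}]\le\gamma$.

Apply Theorem 5 to the other vertices $u$ and sum over $J$. Using $\binom Mj\ge(M/L)^j$, we obtain

$$E\binom Xj\le\binom Mj\left[\left(\binom Lj\Big/\binom Mj\right)^{2/(1+\rho)}+2\gamma\right]\le4^L\left(\frac LM\right)^{j\frac{1-\rho}{1+\rho}}+2\gamma M^j.$$

Finally,

$$E[z^X]\le E[(1+z)^X]=1+\sum_{j=1}^Lz^jE\binom Xj.$$

The terms containing $\gamma$ contribute at most $1/2$. By the choice of $\rho$, the other terms of the sum tend to $0$ as $M\to\infty$. ■

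### B. A Sparse Layered Game

A *layered game* has disjoint sets of variables $V_1,\dots,V_T$. Its arcs go from one layer to the next, and each carries a permutation of $[M]$. Its *label graph* $H$ has a vertex $(v,i)$, called a *label*, for every variable $v$ and $i\in[M]$. An arc $(v,w)$ with permutation $\pi$ contributes the $M$ edges that join $(v,i)$ to $(w,\pi(i))$. A *through path* is a path of $H$ with exactly one vertex in every layer. We write $e(S)$ for the number of edges of $H$ inside a set $S$ of labels.

It is essential in the next lemma that the degree bound $D$ does not depend on $L$.

*Lemma 7:* For all integers $k,T\ge2$ and rationals $\delta,\varepsilon\in(0,1)$, there is a $D$ with the following property. For all positive integers $L$ and $K_0$, a randomized polynomial-time reduction maps a SAT formula to a layered game with $T$ layers and at most $D$ arcs at each variable, together with a positive multiple $K$ of $K_0$. With probability at least $3/4$, the following holds.

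- *Yes:* If the formula is satisfiable, then $H$ has $K$ edge-disjoint through paths. Each variable is met by at most $k$ of them, and they use at most $(1+\delta)K/k$ labels in each layer.
- *No:* Otherwise, every set $S$ with at most $L$ labels per variable satisfies $e(S)\le(1+\varepsilon)|S|+\varepsilon K$.

*Proof:* Take $\eta$ from Lemma 6 and put $\theta=\eta/2$. Choose an integer $\Delta\ge4/(\delta\theta)$ so large that $\xi=16k/(\Delta\theta\eta^2)$ is at most $1$ and

$$T\big(3k/\Delta+2\sqrt{k\xi}\big)\le\delta k\theta/16. \tag{4}$$

Set $D=\Delta^2$. Given $L$, choose $M$ large enough for Lemma 6 and for

$$(\varepsilon\theta/2)\ln z\ge(\Delta+1)T+2. \tag{5}$$

Reduce the formula to a symmetric game with $m$ types. Let $P(a,a')$ be the probability that a triple has types $a,a'$. Let $n$ be a constant integer multiple of $\Delta m^2$ for which $K=(1-\delta/4)k\theta n$ is a multiple of $K_0$.

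Each layer has $n$ variables, $n/m$ of each type. Independently for every $v\in V_i$ and $w\in V_{i+1}$, of types $a$ and $a'$, include the arc $(v,w)$ with probability $\Delta m^2P(a,a')/n$. Draw its permutation from the symmetric game conditioned on $a,a'$. The expected degree of each variable is at most $2\Delta$. Finally, delete all arcs at variables of degree greater than $D$.

*The No case.* Fix $S$, and let $S_v\subseteq[M]$ be its labels at $v$. Let $X$ count the edges inside $S$ before the deletion step. By independence and $1+u\le e^u$,

$$E[z^X]\le\prod_{i=1}^{T-1}\exp\Big(\Delta n\,E\big[z^{|\pi(S_v)\cap S_w|}-1\big]\Big).$$

In the $i$th factor, $(a,a',\pi)$ is a random triple, and $v\in V_i$ and $w\in V_{i+1}$ are uniform variables of types $a$ and $a'$. We may choose one random variable of each type in each layer before drawing the triple. Lemma 6 then bounds the inner expectation by $1$, so $E[z^X]\le e^{\Delta nT}$. Since $z^{1+\varepsilon}=M$, Markov's inequality gives

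$$\Pr\big[X>(1+\varepsilon)|S|+\varepsilon K\big]\le e^{\Delta nT}M^{-|S|}z^{-\varepsilon K}.$$

The sum of $M^{-|S|}$ over all sets of labels is $(1+1/M)^{MnT}\le e^{nT}$. By (5) and $K\ge\theta n/2$, the total failure probability is at most $e^{-2n}<1/4$.

*The Yes case.* Fix the labeling $\chi$ of Lemma 6, and give each variable the label of its type. Let $P^+(a,a')$ be the probability that a triple has types $a,a'$ and is satisfied. This matrix is symmetric and has total mass at least $\eta$.

Repeatedly discard a type whose row sum over the remaining types is below $\eta/(4m)$. Each step removes mass less than $\eta/(2m)$, so the remaining mass $\omega$ is at least $\theta$. Write the row sum of a remaining type $a$ as $q_a/m$. Then $\eta/4\le q_a\le1$.

Put $\nu_a=\theta q_an/(\omega m)\le n/m$. In every layer, select $n_a=\lceil\nu_a\rceil$ variables of each remaining type $a$. The number $n^*$ of selected variables per layer satisfies $\theta n\le n^*\le\theta n+m$.

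Fix two consecutive layers $i$ and $i+1$, and consider the arcs before the deletion step. Give each satisfied arc between selected variables of types $a,a'$ the weight

$$\frac{k\theta n^2}{\omega\Delta m^2n_an_{a'}}\le\frac{k\omega}{\Delta\theta q_aq_{a'}}\le\xi.$$

A given pair of such variables has a satisfied arc with probability $\Delta m^2P^+(a,a')/n$. The expected total weight is therefore $k\theta n$. The weight at a selected variable of type $a$ has mean $k\nu_a/n_a\le k$ and variance at most $k\xi$. Its expected excess over $k$ is thus at most $\sqrt{k\xi}$.

Lower the weights until no variable has weight above $k$, losing at most the sum of the excesses. By the integrality of bipartite flows, there is a set $A_i$ of satisfied arcs between selected variables, with all degrees at most $k$, whose size is at least the remaining weight. Its deficiency $d_i=kn^*-|A_i|$ is nonnegative, and

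$$E[d_i]\le km+2n\sqrt{k\xi}.$$

Split each selected variable into $k$ slots, so that $A_i$ becomes a matching between the slots of layers $i$ and $i+1$. Follow these matchings from the $kn^*$ slots of the first layer. At most $\sum_id_i$ of the walks stop early. The others give edge-disjoint through paths on the labels assigned by $\chi$, with at most $k$ paths at each variable.

By Markov's inequality, the expected number of variables of degree above $D$ is at most $2Tn/\Delta$. Each destroys at most $k$ paths. By (4) and $m\le n/\Delta$, the expected number of paths lost for either reason is at most $\delta k\theta n/16$. With probability at least $3/4$, at most $\delta k\theta n/4$ are lost, and at least $K$ remain. The number of labels they use in a layer is at most

$$n^*\le(1+\delta/4)\theta n\le(1+\delta)K/k.$$

■

### C. The Network

*Theorem 8:* Fix $\alpha>1$, $r>2^\alpha-2$, and a constant $\Gamma'<\Gamma$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm is a $\Gamma'$-approximation for undirected single-pair instances with unit demands and $\sigma_e/\mu_e\le r$. This holds even if every link has one of two fixed curves and $K$ is a multiple of any prescribed integer $K_0$. It also holds for randomized algorithms and their expected ratio.

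*Proof:* By (1) and continuity, we can choose rationals $\lambda>0$ and $\delta\in(0,1/3)$ such that $B=B(\lambda)$ satisfies

$$(1-3\delta)B>\Gamma'(1+\delta)(\beta+\lambda). \tag{6}$$

Let $C=\max_{x\ge0}(Bx-x^\alpha)$. Choose positive integers $T$, $\ell$, and $\Lambda$, in this order, with

$$T\ge\max\left\{\frac{3k^{\alpha-1}}{\delta},\frac{5C}{\delta B}\right\},\qquad \ell\ge\frac{BT}{\delta\min\{1,\lambda\}},\qquad \lambda\Lambda^{\alpha-1}\ge\frac{BT}{\delta}.$$

Set $\varepsilon=1/(\ell+1)$ and take $D$ from Lemma 7. Apply that lemma with $L=\ell\Lambda(D+1)^\ell$.

*Construction.* A *heavy* link has curve $f$, and a *light* link has curve $\lambda g$. The network has the following links.

- For each label $p$, a heavy link joins two new nodes $p^-$ and $p^+$.
- For each edge of $H$ from a label $p$ to a label $q$ of the next layer, a light link joins $p^+$ and $q^-$.
- For each $v\in V_1$, a new node, the *hub* of $v$, has light links to $s$ and to $p^-$ for every label $p$ of $v$.
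- For each label $p$ of the last layer, a light link joins $p^+$ and $t$.

There are $K$ unit demands from $s$ to $t$.

*The Yes case.* Route the demands along the through paths of Lemma 7. Each heavy link in use costs at most $f(k)=k\beta$, so the heavy links cost at most $(1+\delta)\beta TK$. The light links between layers have load at most one and cost $\lambda(T-1)K$. Each path uses three further light links, all of load at most $k$. These cost at most $3\lambda k^{\alpha-1}K\le\delta\lambda TK$ in total. Hence

$$\mathrm{Opt}\le(1+\delta)(\beta+\lambda)TK. \tag{7}$$

*The No case.* We prove that

$$\mathrm{Opt}\ge(1-3\delta)BTK. \tag{8}$$

Take an optimal routing on simple paths. We may assume that it costs at most $BTK$.

We first restrict it to few labels per variable. Every link costs at least $\min\{1,\lambda\}$ per unit of load, so at most $\delta K$ paths have more than $\ell$ links. A light link of load above $\Lambda$ costs at least $BT/\delta$ per unit, so at most $\delta K$ paths begin with such a link. Discard both kinds of paths. At least $(1-2\delta)K$ remain.

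Associate $p^-$ and $p^+$ with the variable of $p$, and each hub with its own variable. A link that avoids $s$ and $t$ joins nodes of equal or adjacent variables. Thus a remaining path stays within distance $\ell$ of its first variable, where distance is measured along the arcs of the game without regard to direction. At most $\Lambda$ remaining paths have the same first variable. Each variable is therefore visited by at most $\Lambda(D+1)^\ell$ remaining paths, and these meet at most $L$ of its labels.

From each remaining path, keep only the part strictly between its last hub and $t$. Let $U$ be the union of these subpaths, and from now on count only their loads. This does not increase the cost. Each subpath crosses a heavy link of every layer, so the heavy links have total load at least $(1-2\delta)TK$.

We next bound the branching in $U$. Let $S$ be the set of labels $p$ with $p^-$ or $p^+$ in $U$. Then $|S|\le\ell K$, and $S$ has at most $L$ labels per variable. Each $p\in S$ contributes at least one more node than heavy link to $U$, and $U$ has at most $e(S)$ light links. Lemma 7 gives

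$$|E(U)|-|V(U)|\le e(S)-|S|\le\varepsilon(\ell+1)K=K.$$

Hence $\sum_{u\in V(U)}(\deg_U(u)-2)\le2K$. The graph $U$ has no isolated nodes, and only endpoints of subpaths can have degree one. There are at most $2K$ endpoints, so at most $4K$ nodes have degree three or more.

Finally, we charge the cost. Call a heavy link $p^-p^+$ of $U$ *paired* if $p^+$ has degree two in $U$. In that case $p$ is not in the last layer, so no subpath ends at $p^+$. The light link at $p^+$ then has the same load $x$ as the heavy link. Together they cost $f(x)+\lambda g(x)\ge Bx$. Different paired links have different partners, because a light link of $U$ has only one endpoint of the form $p^+$.

If a heavy link of $U$ is not paired, then $p^+$ has degree at least three or is the last node of a subpath. There are at most $5K$ such links, and each costs $f(x)\ge Bx-C$. The total cost is therefore at least

$$(1-2\delta)BTK-5CK\ge(1-3\delta)BTK,$$

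which proves (8).

By (6)–(8), a $\Gamma'$-approximation decides satisfiability with bounded error. For a randomized algorithm, the slack in (6) and Markov's inequality show that the best of a constant number of runs suffices. ■

*Remarks:* Theorems 3 and 8 also hold in directed networks. The algorithm is unchanged. Directing the links of the construction from $s$ toward $t$ preserves both (7) and (8), and gives an acyclic network.

The construction needs two different values of $\sigma_e/\mu_e$ to obtain a bound that grows with $r$, since a common value allows a constant ratio in undirected networks [6].

## V. Approximation for a Single Source

When destinations differ, the demands must be gathered before they can travel in bundles. We do this by repeated matching, following [19].

*Theorem 9:* Undirected single-source instances with $K$ unit demands and $\sigma_e/\mu_e\le r$ have a randomized polynomial-time algorithm with expected ratio $O(Q^{1-1/\alpha})$, where $Q=\min\{K,(1+r)^{1/\alpha}\}$. The hidden constant depends only on $\alpha$.

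*Proof:* Let $c=2^J$ be the largest power of two with $c^\alpha\le Q$. Before phase $j$ we have a set $A_j$ of *active* demands, each representing $2^j$ demands gathered at its destination. The set $A_0$ contains all demands.

In phase $j=0,\dots,J-1$, list the destinations of $A_j$ with multiplicity, adding $s$ if $|A_j|$ is odd. A *join* is a set of links whose odd-degree nodes are exactly those listed an odd number of times. Compute a cheapest join for the link costs $f_e(2^j)$ [12]. It contains link-disjoint paths, possibly empty, that pair up the entries of the list. In each pair of demands, keep one active, chosen independently and uniformly, and move the other's bundle to it along the path. A demand paired with the added entry $s$ is served along its path and becomes inactive.

After these phases, compute an integral flow $y$ that sends one unit from $s$ to each member of $A_J$ and minimizes the convex cost

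$$\sum_e\big(\sigma_ey_e+\mu_e(cy_e)^\alpha\big). \tag{9}$$

Route one bundle along each flow path. Every demand is now connected to $s$ by a walk, which we shorten to a path.

For the analysis, fix an optimal routing with loads $x_e$. Let $Y_e^j$ count the members of $A_j$ whose optimal path uses $e$. A set of $i$ active demands survives a phase with probability $0$ or $2^{-i}$. Hence any fixed set of $i$ demands lies in $A_j$ with probability at most $2^{-ji}$, and

$$E\big[Y_e^j(Y_e^j-1)\cdots(Y_e^j-i+1)\big]\le(x_e/2^j)^i. \tag{10}$$

The links with $Y_e^j>0$ connect $s$ to all active destinations, so they contain a join. By (10) with $i=1$, the expected cost of the join in phase $j$ is at most

$$\sum_{e:\,x_e>0}\big(\sigma_e+\mu_e2^{j\alpha}x_e/2^j\big)\le2^{j(\alpha-1)}\mathrm{Opt}.$$

A link last used in phase $j$ carries fewer than $2^{j+1}$ demands over all phases. The combined load of the phases therefore costs at most $2^\alpha$ times the sum of the join costs. In expectation this is $O(c^{\alpha-1})\mathrm{Opt}$.

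It remains to bound the final flow. Put $u=x_e/c$ and $d=\lceil\alpha\rceil$. Expanding the $d$th power in falling factorials, (10) gives $E[(Y_e^J)^d]=O(\max\{u,u^d\})$. It follows that $E[(Y_e^J)^\alpha]=O(u+u^\alpha)$. For $u\le1$ this uses $(Y_e^J)^\alpha\le(Y_e^J)^d$, and for $u>1$ it uses Jensen's inequality. The optimal paths of $A_J$ are a feasible solution for (9), so the expected minimum is at most

$$\sum_e\Big(\sigma_ex_e/c+O\big(\mu_e(c^{\alpha-1}x_e+x_e^\alpha)\big)\Big). \tag{11}$$

We claim that $\sigma_ex_e\le Qf_e(x_e)$. This is clear if $x_e\le Q$. Otherwise $Q<K$, so $Q=(1+r)^{1/\alpha}$ and $\sigma_ex_e\le\mu_eQ^\alpha x_e\le Q\mu_ex_e^\alpha$. Thus (11) is $O(Q/c+c^{\alpha-1})\mathrm{Opt}$.

The value of (9) bounds the power of the final bundles. Adding their load to that of the phases loses a factor of at most $2^{\alpha-1}$ over the sum of the two costs. Since $Q^{1/\alpha}/2<c\le Q^{1/\alpha}$, the theorem follows. ■

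*Corollary 10:* Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, fix $\alpha>1$, and let $r\to\infty$. For undirected networks with any number of unit demands, the best ratio of a randomized polynomial-time algorithm is $(1+o(1))c_\alpha r^{(\alpha-1)/\alpha^2}$ for a single pair and $\Theta(r^{(\alpha-1)/\alpha^2})$ for a single source.

*Proof:* Theorem 8 and (3) give both lower bounds, and Theorem 9 gives the single-source upper bound. For a single pair, note that $b\to\infty$. If $K\ge b^{(1+\alpha)/2}$, then Theorem 3 gives the ratio $(1+o(1))\Gamma$. For smaller $K$, Theorem 9 gives $O(K^{1-1/\alpha})=o(b^{\alpha-1})=o(\Gamma)$. ■

## VI. Conclusion

For unit demands from one source in an undirected network, the exponent $1/\alpha$ of the startup ratio in [1] can be lowered to $(\alpha-1)/\alpha^2$, and no further unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The new exponent never exceeds $1/4$, and quadratic curves are the hardest case. For many demands between one pair of nodes, the best ratio at every fixed $r$ is the gap of two links in series.

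Three cases are not settled here. For fixed $r$ and a small number of demands, the guarantee of Theorem 3 can exceed $\Gamma$. For a single source, we have found the exponent but not the leading constant. For arbitrary pairs or nonuniform demands, Theorem 8 remains a lower bound, but our algorithms do not apply and the true ratio may be larger.
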